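\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Sequential Choice Bandits with Churn:\\ an $N^{3/5}$ Lower Bound and the Role of Patience}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a sequential choice bandit with feedback, a platform adapts its actions to $N$ users with hidden thresholds, each of whom tolerates $B$ actions above the threshold. Rangi, Franceschetti and Tran-Thanh give a regret bound of $\tilde O(N^{2/3})$ for the discounted reward. We determine how far this bound can be lowered, under hard feedback, when the discount accounts wholly or partly for users who leave on their own. If the discount factor is the probability of staying one more round, the minimax regret is $\tilde\Theta(N^{3/5})$ for every $B\ge1$. If churn makes up a share $\kappa\in(0,1]$ of the discount rate, it is $\tilde\Theta(N^{(1+2\kappa)/(2+3\kappa)})$ for every fixed $B\geq1$. Hence any amount of churn rules out $\sqrt N$ regret, although $\tilde O(\sqrt N)$ is attainable when $B=0$. Our bounds match, up to logarithmic factors, uniformly over $1\le B\le\infty$. They show that the regret can first rise and then fall polynomially as patience grows.
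\end{abstract}

\section{Introduction}
A service that sends notifications, shows advertisements or quotes prices gains from doing more, until it passes the limit of a particular user. It can locate this limit by trial and error, and what it learns about one user helps it to serve the next. Rangi, Franceschetti and Tran-Thanh \cite{rangi} modeled this task as a \emph{sequential choice bandit with feedback}.

In their model future rewards are discounted, but a user whose patience is not exhausted stays forever. An experiment can therefore be postponed until it is almost free, and it loses none of its information. Real users also leave for reasons unrelated to the platform. This \emph{churn} is a standard justification for discounting in the first place \cite{puterman}. A planner who knows the population need not distinguish churn from time preference. We show that a learner must, and we compute the effect on the regret.

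\subsection{Sequential choice bandits with churn}
There are $N$ users, with thresholds $\theta_n\in[0,1)$ drawn independently from an unknown distribution $F$. The rounds of each user are numbered $t=0,1,\dots$. In each round the platform picks an action $y\in[0,1]$. If $y\le\theta_n$, the action is \emph{accepted} and earns a known reward $r(y)$. Otherwise it is \emph{rejected} and earns nothing. The patience budget is $B\in\{0,1,\dots,\infty\}$, and the user \emph{abandons} the platform after rejection number $B+1$.

Each user also has an independent lifetime $T_n$, with $\PP(T_n>t)=q^t$ for a given $q\in(0,1)$. User $n$ takes part in round $t$ if $T_n>t$ and the user has not abandoned. The model of \cite{rangi} is the limiting case $q=1$.

\subsection{Feedback model}
We work with \emph{hard feedback}: the platform sees whether each action is accepted. It notices when a user has left, but does not know lifetimes in advance. It knows every parameter other than $F$. It may randomize, and may interleave the rounds of different users in any order, provided every round is eventually served.

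\subsection{Objective function}
A reward earned in round $t$ has weight $\beta^t$, where $\beta\in(0,1]$. The platform maximizes the expected weighted reward over all users. Averaging over lifetimes gives the discounted objective of \cite{rangi} with discount factor $\gamma=\beta q$. We put
\[
\kappa=\frac{\log q}{\log\gamma}\in(0,1],\qquad \nu=\log_2(1/q).
\]
Thus $\kappa$ is the share of the discount rate that is due to churn. When $\kappa=1$, the objective is simply the expected total reward.

\subsection{Key novel aspects of the problem}
For a given $\gamma$, neither the optimal policy nor its value depends on $q$. Churn changes only the price of information. Postponing an experiment makes it cheaper by a factor $\beta$ per round, but leaves fewer users to take part in it. Patience acts in two opposite ways. It makes the optimal policy adaptive, so that two good actions can no longer be tried in succession for free. A large budget, however, lets the platform run a binary search on a user.

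\subsection{Contributions}
Our main result is a lower bound on the regret of every algorithm (Theorem~\ref{thm:lower}). An elimination algorithm matches it up to logarithmic factors, for all $0<\gamma\le q<1$ and uniformly in $B\ge1$ (Theorems~\ref{thm:upper} and~\ref{thm:rates}). The resulting exponents of $N$ include the following.
\begin{center}
\begin{tabular}{lcc}
\toprule
Patience & $\kappa=1$ & general $\kappa$\\
\midrule
$B=0$ (upper bound only) & $1/2$ & $1/2$\\[3pt]
fixed finite $B\ge1$ & $3/5$ & $\dfrac{1+2\kappa}{2+3\kappa}$\\[9pt]
$B\ge\log_2N$ & $3/5$ & as above if $\kappa+\nu\ge1$, otherwise $\dfrac{2+\kappa-\nu}{4+\kappa-2\nu}$\\
\bottomrule
\end{tabular}
\end{center}
The dependence of the optimal regret on $B$ was left open in \cite{rangi}. Our results settle it for hard feedback with churn, and the dependence need not be monotone. For $\gamma=0.95$ and $\kappa=1/2$, the three rows read $0.5$, $0.571$ and $0.556$.

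Our upper bound also applies without churn. It shows that the $\Omega(N^{2/3})$ lower bound stated in \cite[Theorem 5]{rangi} does not hold under hard feedback (Section~\ref{sec:merits}). We make no claim about soft feedback.

\section{Related Work}
The closest work is \cite{rangi}, whose explore-then-exploit algorithm has a regret bound of $\tilde O(N^{2/3})$ when $B$ is at least logarithmic in $N$. The threshold model comes from Schmit and Johari \cite{schmit}. They show that a constant action is optimal when $B=0$. They also show, for geometrically distributed patience, that optimal policies stop searching once the uncertainty is small. We reprove and use versions of both facts. Their regret lower bound covers only platforms that give each user a constant action, whereas ours has no such restriction. Departures are also studied in \cite{benporat,yang}, with finitely many arms and no threshold structure.

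With one action per user, the problem is posted pricing, whose minimax regret is $\tilde\Theta(N^{2/3})$ \cite{kl}. Estimating a general distribution to accuracy $\eps$ from one threshold query per sample takes $\tilde\Theta(\eps^{-3})$ samples \cite{leme}. Dai, Lin and Slivkins \cite{dai} recently showed that interval queries reduce this to $\tilde O(\eps^{-2})$, and that a menu with two options gives $\tilde O(\sqrt N)$ regret. Our estimator rests on the same observation as theirs: short dyadic intervals have small variance. Our bound for $B=0$ is essentially their menu result, with two successive actions in place of the two options, and we include it only for contrast. Their work suggests that a second query per user should always give $\sqrt N$ regret. Our lower bound shows that this fails for every $B\ge1$, however long the expected lifetime is.

We use several standard tools. These are successive elimination \cite{evendar}, the egg-dropping count \cite{boardman}, and the method of planting a bump on a flat reward curve and averaging over its position \cite{auer,kl}. Exponents strictly between $1/2$ and $2/3$ do not occur in finite partial monitoring \cite{bartok}, but games with infinitely many outcomes can be built to have them \cite{lattimore}. Here all of $(1/2,3/5]$ arises in one natural model.

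\section{Optimal Personalized Strategy}
Let $\mu$ be the law of the threshold. We write $S(x)=\mu[x,1)$, $H=1/(1-\gamma)$ and $\bar H=r(1)H$.

A \emph{policy} $\pi$ maps the past answers of one user to the next action. Let $g_\pi(\theta)\in[0,\bar H]$ be its $\gamma$-discounted reward from a user with threshold $\theta$ who never churns. Its expected weighted reward in our model is $V(\pi,F)=\int g_\pi\,d\mu$. We put $V^*(F)=\sup_\pi V(\pi,F)$.

A \emph{node} $v$ of $\pi$ in round $t_v$ is a sequence of $t_v$ answers that some threshold produces without abandonment. These thresholds form the \emph{uncertainty interval} (UI) $[\ell_v,u_v)$. The UIs of one round are disjoint. Let $y_v$ be the action at $v$. We call $v$ a \emph{split} if $\ell_v<y_v<u_v$; at any other node the answer is known in advance. To \emph{settle} at $v$ is to play $\ell_v$ forever. The gain of a split over settling is
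\begin{equation}\label{eq:gain}
\Gamma_v=H\big(r(y_v)-r(\ell_v)\big)\,\mu[y_v,u_v)-r(\ell_v)\,\mu[\ell_v,y_v).
\end{equation}

\begin{lemma}\label{lem:gain}
If a policy starts from the UI $[\ell,u)$ and always acts inside its current UI, then
\[
\int_{[\ell,u)}g_\pi\,d\mu\le Hr(\ell)\mu[\ell,u)+\sum_{\text{splits }v}\gamma^{t_v}\Gamma_v .
\]
Equality holds if no threshold leads to abandonment.
\end{lemma}
\begin{proof} See Appendix~\ref{app:gain}. \end{proof}

A \emph{tree} is a policy with finitely many splits that splits in every round until it settles or the user abandons. Its leaves partition $[0,1)$. A leaf is \emph{lost} if its users have abandoned.

\section{The Regret}
We keep the regularity conditions of \cite{rangi}.

\smallskip\noindent\emph{Assumption 1:} The reward $r$ is non-decreasing and $L_r$-Lipschitz, and $r(0)>0$.

\noindent\emph{Assumption 2:} $F$ lies in the class $\mathcal F$ of distributions with a density between $L_c$ and $L_h$, where $0<L_c<1<L_h$.

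\smallskip
Constants, including the powers of $\log N$ hidden by $\tilde O$ and $\tilde\Theta$, may depend on $\gamma,q,r,L_c,L_h$. They do not depend on $N$. They depend on $B$ only in statements about a fixed $B$.

\begin{definition}
The regret $R(N,F)$ of an algorithm is $NV^*(F)$ minus its expected weighted reward from the $N$ users. The minimax regret $R_B^*(N)$ is the infimum over algorithms of $\sup_{F\in\mathcal F}R(N,F)$.
\end{definition}

The $\delta$-regret of \cite{rangi} uses a benchmark that settles once the UI has length at most $\delta$. It is therefore at most $R(N,F)$. The two notions agree for small $\delta$. Indeed, \eqref{eq:gain} gives
\begin{equation}\label{eq:small}
\Gamma_v\le0\quad\text{whenever}\quad \mu[\ell_v,u_v)\le\lambda:=\frac{r(0)L_c}{HL_r}.
\end{equation}
By Lemma~\ref{lem:gain}, settling is optimal on such intervals, so the benchmarks coincide for $\delta\le\lambda/L_h$.

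The next theorem says that a good policy keeps every user who has accepted one of its splits. Such users remain available for experiments.

\begin{theorem}\label{thm:structure}
There is a constant $m$ with the following property. For every $F\in\mathcal F$, every $B$ and every integer $K\ge1$, there is a tree $\pi^\circ$ with actions in $\{0,1/K,\dots,1\}$ such that $V(\pi^\circ,F)\ge V^*(F)-HL_r/K$ and
\begin{itemize}
\item[(i)] no user rejects more than $m$ actions;
\item[(ii)] no leaf other than the leftmost one is lost.
\end{itemize}
\end{theorem}
\begin{proof} See Appendix~\ref{app:structure}. \end{proof}

We take $K=N$, and call a tree on this grid \emph{admissible} if it satisfies (i) and (ii).

\section{Elimination with Delayed Windows}
For $B\geq1$, define
\[
n_B(t)=\sum_{i=0}^{\min\{B,t\}}\binom ti,\qquad t_B(k)=\min\{t\ge0:n_B(t)\ge k\}.
\]
We also put $n_0(t)=1$. Then $n_B(t)$ counts the answer sequences of length $t$ with at most $B$ rejections. By the recursion $n_B(t)=n_B(t-1)+n_{B-1}(t-1)$, a search with $t$ rounds and at most $B$ rejections can distinguish $n_B(t)$ consecutive cells. For an integer $M\ge1$, let
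\begin{equation}\label{eq:c}
c_B(M)=\min_{k\in\{1,\dots,M\}}\ \frac kM\,(kM)^{-1/\kappa}\,\gamma^{-t_B(k)} .
\end{equation}
This will be the cost per user of learning $F$ at scales below $1/M$. It satisfies
\begin{equation}\label{eq:cbounds}
M^{-2/\kappa}\le c_B(M)\le M^{-1-1/\kappa}\le M^{-2}.
\end{equation}

The algorithm has one input, an integer $M\le N$. Let $k$ attain the minimum in \eqref{eq:c}, and set
\[
\tau=t_B(k),\quad D=\Big\lceil\frac{\log(kM)}{\log(1/q)}\Big\rceil,\quad B'=\max\{B-m-1,0\},\quad w=\Big\lceil\tfrac12\min\{k,n_{B'}(\tau)\}\Big\rceil .
\]
Comparison with $k=1$ gives $\gamma^{-\tau}\le k^{1/\kappa-1}\le\gamma^{-D}$. Hence $\tau\le D=O(\log N)$.

\medskip\noindent\emph{What is estimated.}
The function $g_\pi$ of a tree is constant on each leaf. Therefore
\begin{equation}\label{eq:linear}
V(\pi,F)=g_\pi(0)+\sum_{\text{splits }v}J_v\,S(y_v),\qquad |J_v|\le\bar H\gamma^{t_v},
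\end{equation}
where $J_v$ is the known jump of $g_\pi$ at $y_v$. The bound holds because thresholds on either side of $y_v$ are treated alike before round $t_v$.

The algorithm maintains a set of \emph{active} trees. Consider a phase with accuracy $\eps$, and a round $h\ge0$. Let $X_h$ be the set of actions of the round-$h$ splits of active trees, and put $e_h=\eps\gamma^{-3h/4}$. For $x\in X_h$, let $x^{(j)}$ be the least point of $X_h$ in the dyadic interval of length $2^{-j}$ that contains $x$. With $j_0=\lceil\log_2M\rceil$ and $j_1=\max\{j_0,\lceil\log_2(1/e_h)\rceil\}$, we have
\begin{equation}\label{eq:chain}
S(x)=S(x^{(j_0)})-\sum_{j=j_0}^{j_1-1}\mu[x^{(j)},x^{(j+1)})-\mu[x^{(j_1)},x).
\end{equation}
The last term is at most $L_he_h$ and will be dropped.

We call the points $x^{(j_0)}$ \emph{anchors}, and the nonempty intervals $[x^{(j)},x^{(j+1)})$ \emph{links} of level $j$. A dyadic interval of length $2^{-j}$ contains at most one link of level $j$. Group these dyadic intervals into blocks of $w$ consecutive ones. The smallest interval that contains the links of a block is its \emph{window}. A window has both endpoints in $X_h$, and its length is at most $k/M$.

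\medskip\noindent\emph{Anchor test.}
For an anchor $x\in X_h$, run an active tree that splits at $x$ in round $h$. Record $\one(T>h,\ \theta\ge x)$.

\medskip\noindent\emph{Window test.}
For a window $[x,x')$, run an active tree $\pi$ that splits at $x$ in round $h$. Let $s$ be the first round, not earlier than $h+1+D-\tau$, in which the threshold $x'-1/K$ accepts the action of $\pi$. At the node of this threshold in round $s$, play $x'$ in place of the prescribed action. As we show in Lemma~\ref{lem:tests}, the platform then knows whether $\theta\in[x,x')$.

Users outside the window continue under $\pi$ as though nothing had been replaced. If the window has several links, users inside it are searched for $\tau$ rounds, with at most $B'$ rejections, to locate $\theta$ among the endpoints of the links. Their later actions are arbitrary. Let $s'=s$ if there is one link and $s'=s+\tau$ otherwise. Record $\one(T>s',\ \theta\in Q)$ for each link $Q$ of the window.

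\begin{algorithm}[t]
\caption{Elimination with Delayed Windows ($A$ and $A'$ are large constants)}\label{alg}
\begin{algorithmic}
\STATE Make all admissible trees active. Stop whenever the users run out.
\FOR{$i=1,\dots,\lceil\frac12\log_2(N/M)\rceil$, with $\eps=2^{-i}$}
\FOR{each $h$ with $e_h<1$}
\STATE Test each anchor on $\lceil A\,q^{-h}e_h^{-2}\log N\rceil$ new users.
\STATE Test each window of level $j$ on $\lceil A\,q^{-h-D}2^{-j}e_h^{-2}\log N\rceil$ new users.
\STATE Divide the sample means by $q^h$ (anchors) or $q^{s'}$ (links), and form $\hat S_h$ from \eqref{eq:chain}.
\ENDFOR
\STATE Put $\hat S_h=0$ if $e_h\ge1$. Form $\hat V(\pi)$ by using $\hat S_{t_v}(y_v)$ in \eqref{eq:linear}.
\STATE Keep the active trees whose $\hat V$ is within $2A'\eps\log N$ of the largest.
\ENDFOR
\STATE Serve the remaining users with any active tree.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
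For all $N\ge2$, $B\ge1$, $M\le N$ and $F\in\mathcal F$, Algorithm~\ref{alg} satisfies
\[
R(N,F)\le C\sqrt{NM}\,\log^{m+4}N+C\,N\,c_B(M).
\]
For $B=0$, a variant satisfies $R(N,F)=\tilde O(\sqrt N)$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:upper}. \end{proof}

The two terms balance at
\[
M_B(N)=\max\big\{M\ge1:\ \sqrt{M/N}\le c_B(M)\big\}.
\]
By \eqref{eq:cbounds}, $M_B(N)\le N^{1/5}$, and $M_B(N)\to\infty$ uniformly in $B$. Our main result is that no algorithm improves on this balance.

\begin{theorem}\label{thm:lower}
For every $\gamma\in(0,1)$ there is a reward function $r_\gamma:[0,1]\to[1,5/4]$ satisfying Assumption 1 with the following property. For every $q\in[\gamma,1)$ there are $c>0$ and $N_0$ such that, for all $N\ge N_0$ and all $1\le B\le\infty$,
\[
R_B^*(N)\ge c\,\sqrt{\frac{N\,M_B(N)}{\log N}} .
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

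\begin{theorem}\label{thm:rates}
For $r=r_\gamma$ we have $R_B^*(N)=\tilde\Theta(\sqrt{NM_B(N)})$, uniformly in $1\le B\le\infty$. The upper bound holds for every $r$ satisfying Assumption 1. In particular, $R_B^*(N)=\tilde\Theta(N^\alpha)$ in the following cases.
\begin{itemize}
\item[(a)] If $\kappa=1$, then $\alpha=3/5$ for all $B\ge1$.
\item[(b)] If $B\ge1$ is fixed and finite, then $\alpha=(1+2\kappa)/(2+3\kappa)$.
\item[(c)] If $B\ge\log_2N$, then $\alpha$ is as in (b) when $\kappa+\nu\ge1$. When $\kappa+\nu<1$, it takes the strictly smaller value $(2+\kappa-\nu)/(4+\kappa-2\nu)$.
\end{itemize}
\end{theorem}
\begin{proof} See Appendix~\ref{app:rates}. \end{proof}

\subsection{Merits and limits of the algorithm}\label{sec:merits}
The algorithm does not need a budget that grows with $N$. For a fixed finite $B$ it needs neither $r(0)>0$ nor $L_c>0$. Its analysis uses these conditions only for Theorem~\ref{thm:structure}(i), which then holds with $m=B+1$.

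The algorithm can also be run in the model of \cite{rangi}. The platform draws artificial lifetimes, for any $q\in[\gamma,1)$, and uses them only when recording the tests. The regret is unchanged. Thus $\tilde O(N^{3/5})$ is attainable there too, contrary to \cite[Theorem 5]{rangi}. The proof of that theorem applies a lower bound for Lipschitz bandits, which allows only one observation per user.

The tests of a phase can run in parallel and end within $O(\log N)$ rounds, so no user waits more than $O(\log^2N)$ rounds. We do not claim computational efficiency, since the active set can be very large.

\subsection{Key Technical Contributions}
The exponent $3/5$ has a short explanation. Let $\kappa=1$, and suppose we want accuracy $\eps$. Each of $M$ anchors takes $\eps^{-2}$ users, at regret $\eps$ each. The links take about $\eps^{-2}$ users in total, and a test harms only the fraction $1/M$ of users whose thresholds lie in the window. The total $M/\eps+1/(M\eps^2)$ has minimum of order $\eps^{-3/2}$. This equals $N\eps$ at $\eps=N^{-2/5}$.

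The lower bound has to exclude every cheaper experiment, and this takes two steps. First, we solve the dynamic program exactly on one instance, simultaneously for all $B\ge1$. A whole interval of first actions is optimal there. However, any later split in that interval costs regret in proportion to the mass that it rejects (Lemma~\ref{lem:instance}). Second, we show that a policy with many informative splits in round $t$ must have caused costly rejections well before round $t$ (Lemma~\ref{lem:count}). This ties information to cost for arbitrary adaptive searches, and it produces the same function $c_B$ as the algorithm.

\section{Conclusion}
We determined the minimax regret of sequential choice bandits with hard feedback and churn, up to logarithmic factors, for every positive patience budget. Two populations with the same discount factor and the same optimal policy can have different regret exponents. The first unit of patience makes learning polynomially harder, and a logarithmic budget can recover part of the loss.

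Several questions remain. Under soft feedback the posterior is no longer determined by an interval, and we do not know the exponent. Our lower bound uses a designed reward function, and it would be useful to know which rewards are equally hard. We have also not optimized the logarithmic factors or the dependence on $1-\gamma$.

\appendix
\section{Theorems and Proofs}

\subsection{Proof of Lemma~\ref{lem:gain}}\label{app:gain}
Let users who abandon stay instead, and settle on them. This adds no split and can only increase the reward. Put
\[
W_t=\sum_{t_v=t}Hr(\ell_v)\mu[\ell_v,u_v),\qquad \rho_t=\sum_{t_v=t}r(y_v)\mu[y_v,u_v).
\]
Since $1+\gamma H=H$, we have $\rho_t+\gamma W_{t+1}-W_t=\sum_{t_v=t}\Gamma_v$, where $\Gamma_v=0$ if $y_v=\ell_v$. Multiply by $\gamma^t$ and sum over $t$. \qed

\subsection{Proof of Theorem~\ref{thm:structure}}\label{app:structure}
\emph{Discretization.} For each cell $[i/K,(i+1)/K)$, draw $\xi_i$ from $F$ conditioned on that cell, choosing it arbitrarily in the cell if the cell is null. Given a policy $\pi$, replace an action $y$ in cell $i$ by $i/K$ if $y\le\xi_i$, and by $(i+1)/K$ otherwise. A user in cell $j$ now answers exactly as the threshold $\xi_j$ does under $\pi$. Each reward drops by at most $L_r/K$. Averaging over the $\xi_i$ shows that some grid policy has value at least $V(\pi,F)-HL_r/K$.

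On the grid, the problem is a finite discounted Markov decision process whose state is the UI and the residual patience. An action with a known answer is dominated by the action $\ell$, which leaves the state unchanged. An optimal stationary policy exists \cite{puterman}, and it can thus be taken to be a tree. Let $\pi^\circ$ be an optimal grid tree with the fewest splits. Each of its subtrees is optimal for its own state, and has the fewest splits among the optimal trees for that state.

\emph{Property (ii).} Suppose that a leaf $[x,z)$ with $x>0$ is lost. Its parent has a UI $[x,u')$, action $z$ and no residual patience. Let $\rho$ be the maximum of $r(y)\mu[y,u')$ over grid points $y\in[x,u')$. From the parent on, all remaining users receive the same actions, so each round earns at most $\rho$. A constant action earns $\rho$ in every round with at most one split. Hence $[z,u')$ is a settled leaf, and
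\[
r(z)\mu[z,u')=\rho\ge r(x)\mu[x,u').
\]
The point $x$ is the action of an ancestor, in some round $h$, whose UI $[\ell,u)$ has $u\ge u'$. Since $r(z)\ge r(x)$, we also have $r(z)\mu[z,u)\ge r(x)\mu[x,u)$.

Change the action of this ancestor from $x$ to $z$, and replace the parent of the lost leaf by the settled leaf $[z,u')$. Users in $[z,u)$ gain $\gamma^h(r(z)-r(x))$. Users in $[x,z)$ lose at most $\gamma^hr(x)$, because they earned nothing after round $h$. No other user is affected. The value therefore changes by at least $\gamma^h\big(r(z)\mu[z,u)-r(x)\mu[x,u)\big)\ge0$. The new tree has one split fewer, a contradiction.

\emph{Property (i).} Consider a split with UI $[\ell,u)$ and action $y$. By minimality its subtree is strictly better than settling. By \eqref{eq:small} and Lemma~\ref{lem:gain}, this forces $\mu[\ell,u)>\lambda$.

Let $U$ be the reward of this subtree, integrated against $\mu$ over $[\ell,u)$ and discounted from its own first round. Let $U_-$ be the same quantity for its left subtree, on $[\ell,y)$. The left subtree could be run at once on $[\ell,u)$, so $U_-\le U$. Also, $U\le\bar H\mu[y,u)+\gamma U_-$ and $U\ge Hr(0)\mu[\ell,u)$. Together these give
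\[
\mu[y,u)\ge\frac{r(0)}{\bar H}\,\mu[\ell,u).
\]
Each rejection thus multiplies the mass of the UI by at most $1-r(0)/\bar H$, while splits occur only at mass above $\lambda$. This bounds the number of rejections by a constant. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\begin{lemma}\label{lem:tests}
The indicators recorded by both tests are observable, and $s'\le h+D+m+1$. A window test based on the tree $\pi$ has value at least $V(\pi,F)-\bar HL_h\,c_B(M)$.
\end{lemma}
\begin{proof}
Let $\pi$ be admissible and split at $x$ in round $h$. By (ii), no user with $\theta\ge x$ abandons under $\pi$. After round $h$, no UI contains $x$ in its interior. This proves the claim for the anchor test.

Now consider a window $[x,x')$. The threshold $x'-1/K\ge x$ never abandons and rejects at most $m$ actions. Hence $s\le h+1+D-\tau+m$, which gives the bound on $s'$. In round $s$, the UI $[\ell,u)$ of this threshold and the prescribed action $y$ satisfy
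\[
x\le\ell\le y<x'\le u .
\]
Every other UI of that round lies inside the window or is disjoint from it. Playing $x'$ at this one node therefore determines, for every user present, whether $\theta\in[x,x')$. This suffices if the window is a single link.

If there are several links, then $w\ge2$, so $B'\ge1$ and $B=B'+m+1$. Users in the window have rejected at most $m+1$ actions, so they tolerate $B'$ more. The endpoints of the links cut the window into at most $2w-1\le n_{B'}(\tau)$ cells, so the search is feasible. In both cases, a user in the window takes part in round $s'$ exactly when $T>s'$.

Users in $[x',u)$ accept $x'$ in place of $y$, and earn at least as much as under $\pi$. The other users outside the window are unaffected. Users in the window are affected only from round $s\ge D-\tau$ on. Since $\gamma^D=(q^D)^{1/\kappa}\le(kM)^{-1/\kappa}$, the loss is at most
\[
\bar H\gamma^{D-\tau}L_h\,k/M\le\bar HL_h\,c_B(M).\qedhere
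\]
\end{proof}

\emph{Accuracy.} Write $L=\log N$. Suppose a mass $z$ is estimated by dividing the mean of $n$ independent Bernoulli$(q^tz)$ variables by $q^t$. By Bernstein's inequality, the error exceeds $e$ with probability at most
\[
2\exp\Big(-\frac{nq^te^2}{2z+2e/3}\Big).
\]
An anchor has $z\le1$ and $t=h$. A link of level $j$ has $z\le L_h2^{-j}$, $e_h\le2^{-j}$ and $t\le h+D+m+1$. So for large $A$, conditionally on the earlier phases, each estimate has error above $e_h$ with probability at most $N^{-4}$. A completed phase has at most $N^2$ estimates. Hence all estimates are accurate with probability at least $1-1/N$. The complementary event contributes $O(1)$ to the regret.

When all estimates are accurate, \eqref{eq:chain} gives $|\hat S_h(x)-S(x)|\le CLe_h$ on $X_h$. This is also trivially true when $e_h\ge1$. By (i), an admissible tree has at most $(h+1)^m$ splits in round $h$. By \eqref{eq:linear}, every active tree satisfies
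\[
|\hat V(\pi)-V(\pi,F)|\le C\bar HL\eps\sum_{h\ge0}(h+1)^m\gamma^{h/4}\le A'L\eps
\]
for a large enough constant $A'$. Thus $\pi^\circ$ is never eliminated. Every tree that survives a phase with accuracy $\eps$ has value at least $V(\pi^\circ,F)-4A'L\eps$.

\emph{Number of users.} Since $q\ge\gamma$, we have $q^{-h}e_h^{-2}\le\gamma^{h/2}\eps^{-2}$. For each $h$ there are at most $2M$ anchors and $O(L)$ levels. Level $j$ has at most $2^{j+1}/w$ windows. The sample sizes are at least one before rounding, and $q^{-D}\le kM/q$. From $n_b(\tau)\le(\tau+1)n_{b-1}(\tau)$ we get $n_{B'}(\tau)\ge k/(\tau+1)^{m+1}$, so $k/w=O(L^{m+1})$. Summing over $j$ and $h$, a phase uses $O(L^{m+3}M\eps^{-2})$ users.

\emph{Regret.} By Lemma~\ref{lem:tests}, a user in a phase with accuracy $\eps$ has regret $O(L\eps+c_B(M)+1/N)$. The last accuracy is of order $\sqrt{M/N}$, and each remaining user has regret $O(L\sqrt{M/N})$. The sum over phases is geometric, and gives the stated bound.

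\emph{The case $B=0$.} Take $M=k=w=1$ and $\tau=D=0$. By (ii), an admissible tree has at most one split, so it plays a constant action. For a link $[x,x')$, the test plays $x$ in round $0$ and $x'$ in round $1$. Let it keep $x'$ forever. Its value is
\[
r(x)S(x)+\gamma Hr(x')S(x')=(1-\gamma)\,Hr(x)S(x)+\gamma\,Hr(x')S(x').
\]
This is a convex combination of the values of two active trees. The analysis above therefore applies without the term $c_B(M)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsubsection{The base instance}
Let $F_0$ be uniform on $[0,1]$. Put $a=1/5$ and
\[
I_0=[0.09,0.11]\ \subset\ I=[0.07,0.13]\ \subset\ I_1=[0.04,0.16].
\]
Let $P$ be the continuous function that equals a small constant $p>0$ on $I$, vanishes outside $I_1$, and is linear in between. Define
\begin{equation}\label{eq:psi}
\psi(y)=\frac{(1-\gamma)y+P(y)}{\Lambda(y)},\qquad \Lambda(y)=(1-\gamma)(1-y)+\gamma^2(a-y),\qquad 0\le y\le a.
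\end{equation}
For $y\ge a$, put $\psi(y)=\psi(a)=1/4$. The reward function is $r=r_\gamma=1+(1-\gamma)\psi$.

Let $\psi_0(y)=(1-\gamma)y/\Lambda(y)$. On $[0,a]$ we have $\psi_0\le1/4$ and
\[
\psi_0'=\frac{1-\gamma}{\Lambda}+\psi_0\,\frac{1-\gamma+\gamma^2}{\Lambda}\ge1-\gamma .
\]
Moreover, $(a-y)(1-\gamma)\le a\Lambda(y)$ and $(a-y)(1-\gamma+\gamma^2)\le\Lambda(y)$. Hence $(a-y)\psi_0'(y)\le1/5+1/4<1/2$. The derivative of $P/\Lambda$ is $O(p)$. We can therefore fix $p>0$, depending only on $\gamma$, such that
\begin{align}
&\psi'(y)\ge0\ \text{ and }\ (a-y)\psi'(y)\le1/2&&\text{for almost all }y\in[0,a],\label{eq:slope}\\
&\gamma^2\psi(y)(a-y')\ge p&&\text{for all }y,y'\in I_1.\label{eq:p}
\end{align}
In particular, $r$ satisfies Assumption 1.

For $x\in I$, let $\pi_x$ be the following tree. It plays $x$, then plays $a$ if $x$ was accepted, and then settles; if $x$ is rejected, it settles at once. It causes at most one rejection, so nobody abandons when $B\ge1$.

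For an arbitrary policy $\pi$, write $\Delta(\pi)=H+p-V(\pi,F_0)$. Let $\mathcal S_t$ be the set of its round-$t$ splits with action in $I$. Put $C_0=2+1/((1-\gamma)p)$.

\begin{lemma}\label{lem:instance}
For every $B\ge1$ and $x\in I$, we have $V^*(F_0)=V(\pi_x,F_0)=H+p$. Every policy satisfies
\begin{equation}\label{eq:A}
\sum_{t\ge1}\gamma^t\sum_{v\in\mathcal S_t}(y_v-\ell_v)\le C_0\,\Delta(\pi).
\end{equation}
\end{lemma}
\begin{proof}
We first improve $\pi$ to a policy $\pi'$ for a user who never abandons, in three steps.
\begin{enumerate}
\item Replace each action above $a$ by $a$, and play $a$ forever once it is accepted. Thresholds below $a$ give the same answers and rewards as before. The other thresholds receive the largest possible reward from the first action at least $a$ onwards.
\item Where the user would abandon, settle.
\item Replace each action whose answer is known by the left endpoint of the UI, and continue as if the original action had been played.
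\end{enumerate}
Then $g_{\pi'}\ge g_\pi$. Each $v\in\mathcal S_t$ remains a split of $\pi'$, with the same $t_v$, $\ell_v$ and $y_v$, and with at most $B$ earlier rejections.

The nodes of $\pi'$ with no earlier rejection form its \emph{spine}. Their actions satisfy $0=y_{-1}\le y_0\le y_1\le\dots\le a$, and their UIs are $[y_{t-1},1)$.

A split off the spine has $u_v\le a$. By \eqref{eq:gain}, \eqref{eq:slope} and $r\ge1$,
\[
\Gamma_v\le\int_{\ell_v}^{y_v}\psi'(z)(a-z)\,dz-(y_v-\ell_v)\le-\tfrac12(y_v-\ell_v).
\]

For the spine, put $\Phi(y)=\psi(y)(1-y)-y$. The gain of the action $y$ on the UI $[\ell,1)$ is
\[
(\psi(y)-\psi(\ell))(1-y)-r(\ell)(y-\ell)=\Phi(y)-\Phi(\ell)+\gamma\psi(\ell)(y-\ell).
\]
Definition \eqref{eq:psi} says that $(1-\gamma)\Phi(y)+\gamma^2\psi(y)(a-y)=P(y)$. Since $\Phi(0)=\psi(0)=0$, the total discounted gain of the spine is
\begin{align*}
G&=\sum_{t\ge0}\gamma^t\big[(1-\gamma)\Phi(y_t)+\gamma^2\psi(y_t)(y_{t+1}-y_t)\big]\\
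&=\sum_{t\ge0}\gamma^t\big[P(y_t)-\gamma^2\psi(y_t)(a-y_{t+1})\big].
\end{align*}
Each bracket in the last line is at most $p$. By \eqref{eq:p}, it can be positive only if $y_t\in I_1$ and $y_{t+1}>\max I_1$. This happens for at most one $t$. Hence $G\le p$ always, and $G\le\gamma p$ if $y_1\le\max I_1$. Lemma~\ref{lem:gain} now gives
\begin{equation}\label{eq:slack}
\Delta(\pi)\ge(1-\gamma)p\,\one(y_1\le\max I_1)+\frac12\sum_{\substack{\text{splits }v\text{ of }\pi'\\ \text{off the spine}}}\gamma^{t_v}(y_v-\ell_v).
\end{equation}
In particular, $\Delta(\pi)\ge0$. The tree $\pi_x$ has $G=p$ and no split off the spine, so $\Delta(\pi_x)=0$.

The splits off the spine contribute at most $2\Delta(\pi)$ to \eqref{eq:A}. Those on the spine contribute at most $1$, and contribute nothing unless $y_1\le\max I_1$. So \eqref{eq:A} follows from \eqref{eq:slack}.
\end{proof}

For an integer $M\ge1$, put
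\[
A_t=\sum_{v\in\mathcal S_t}\min\{1/M,\ y_v-\ell_v\}.
\]
The UIs of a round are disjoint, so $A_t\le1$.

\begin{lemma}\label{lem:count}
For every policy and all integers $t\ge1$ and $s\ge0$,
\[
A_t\le\frac{3\,n_B(s)}{M}+C_0\,\Delta(\pi)\,\gamma^{s-t}.
\]
\end{lemma}
\begin{proof}
If $s\ge t$, then $|\mathcal S_t|\le n_B(t)\le n_B(s)$, and we are done. Let $s<t$, and use the policy $\pi'$ from the previous proof. If $y_1\le\max I_1$, then $C_0\Delta(\pi)\ge1\ge A_t$ by \eqref{eq:slack}. So assume $y_1>\max I_1$. We classify the splits $v\in\mathcal S_t$ by their first $t-s$ answers under $\pi'$.

Suppose these answers contain at least two rejections. The second occurs at a split $v'$ off the spine with $t_{v'}<t-s$, and $[\ell_v,y_v)\subseteq[\ell_{v'},y_{v'})$. The intervals $[\ell_v,y_v)$ are disjoint. By \eqref{eq:slack}, their total length over all such $v$ is at most $2\Delta(\pi)\gamma^{s-t}$.

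Otherwise the answers contain at most one rejection. They cannot begin with two acceptances, since $y_v<y_1$. So the rejection, if there is one, is in round $0$ or round $1$. This leaves at most three sequences. Each extends to round $t$ in at most $n_B(s)$ ways with at most $B$ rejections. These splits contribute at most $3n_B(s)/M$.
\end{proof}

\subsubsection{The alternatives}
From now on, $M=M_B(N)$. For a constant $c_1\in(0,1]$ chosen below, let
\[
\eta=\frac1{50M},\qquad \eps=c_1\sqrt{\frac{M}{N\log N}} .
\]
Since $M\le N^{1/5}$, we have $\eps/\eta\to0$. Take $N_0$ so large that, for all $N\ge N_0$ and $B\geq1$,
\begin{equation}\label{eq:large}
M\ge4,\qquad \frac{2\eps}{\eta}\le\min\Big\{\frac12,\ 1-L_c,\ L_h-1,\ \frac1{C_0\bar H}\Big\}.
\end{equation}
Divide $I_0$ into $M$ intervals $Q_1,\dots,Q_M$ of length $\eta$, each open on the left and closed on the right. Let $\varphi_j$ be the tent function that vanishes outside $Q_j$ and has height $\eps$ at the midpoint $x_j$ of $Q_j$. Put $F_j=F_0-\varphi_j$. Its density is within $2\eps/\eta$ of $1$, so $F_j\in\mathcal F$.

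\begin{lemma}\label{lem:miss}
If the first action of $\pi$ is not in $Q_j$, then $V^*(F_j)-V(\pi,F_j)\ge(1-\gamma)\eps$.
\end{lemma}
\begin{proof}
Passing from $F_0$ to $F_j$ moves mass $\eps$ from the left half of $Q_j$ to the right half. Under $\pi_{x_j}$, a threshold in the left half earns $\gamma H$, and a threshold in the right half earns $r(x_j)(1+\gamma^2H)$. The difference is at least $1+\gamma^2H-\gamma H=1-\gamma$. Hence
\[
V^*(F_j)\ge H+p+(1-\gamma)\eps .
\]

Let $\bar\theta$ be the right endpoint of $Q_j$. Under $\pi$, a threshold $\theta\in Q_j$ is treated like $\bar\theta$ until they reach a split $v$ with $\ell_v\le\theta<y_v\le\bar\theta$. Such a split has $y_v\in Q_j\subset I$, and so $t_v\ge1$. In that case $|g_\pi(\theta)-g_\pi(\bar\theta)|\le\bar H\gamma^{t_v}$. If there is no such split, the two rewards are equal. Using $\int\varphi_j'=0$, \eqref{eq:A} and \eqref{eq:large}, we get
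\[
V(\pi,F_j)-V(\pi,F_0)\le\frac{2\eps}\eta\int_{Q_j}|g_\pi(\theta)-g_\pi(\bar\theta)|\,d\theta\le\frac{2\eps}{\eta}\bar HC_0\Delta(\pi)\le\Delta(\pi).
\]
Therefore $V(\pi,F_j)\le H+p$.
\end{proof}

\subsubsection{The price of information}
For a split $v$, let $\alpha_j(v)$ be the probability of rejection under $F_j$, given that $\theta\in[\ell_v,u_v)$. Put
\[
\mathcal I_j(v)=(u_v-\ell_v)\,\mathrm{kl}\big(\alpha_0(v),\alpha_j(v)\big),
\]
where $\mathrm{kl}$ is the Kullback--Leibler divergence between Bernoulli laws.

\begin{lemma}\label{lem:info}
There is a constant $C_1$, independent of $c_1$, such that every policy satisfies
\[
\sum_{\text{splits }v}q^{t_v}\sum_{j=1}^M\mathcal I_j(v)\le C_1\,\eps^2\log M\,\Big(1+\frac{\Delta(\pi)}{c_B(M)}\Big).
\]
\end{lemma}
\begin{proof}
\emph{One split.} Let $d_1=y_v-\ell_v$ and $d_2=u_v-y_v$ be the lengths of the two parts of the UI. Write their masses under $F_j$ as $d_i(1+\sigma_{ij})$. Then
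\[
|\sigma_{ij}|\le\min\{2\eps/\eta,\ \eps/d_i\}\le1/2.
\]
Also, $\sigma_{ij}=0$ unless part $i$ has an endpoint in the interior of $Q_j$. For each $i$, this leaves at most two values of $j$. The inequality $\mathrm{kl}(\alpha,\alpha')\le(\alpha-\alpha')^2/(\alpha'(1-\alpha'))$ gives
\begin{equation}\label{eq:chi}
\mathcal I_j(v)\le\frac{d_1d_2}{d_1+d_2}\cdot\frac{(\sigma_{1j}-\sigma_{2j})^2}{(1+\sigma_{1j})(1+\sigma_{2j})}\le8\min\{d_1,d_2\}\,(\sigma_{1j}^2+\sigma_{2j}^2).
\end{equation}
We have $d_i\sigma_{ij}^2\le2\eps^2/\eta$ and $\sigma_{ij}^2\le4\eps^2/\eta^2$. It follows that
\begin{equation}\label{eq:fine}
\sum_j\mathcal I_j(v)\le C\eps^2M^2\min\{1/M,\ y_v-\ell_v\}.
\end{equation}

\emph{Splits with $t_v=0$ or $y_v\notin I$.} Here each part has an endpoint outside $I$. If $\sigma_{ij}\ne0$, the other endpoint of part $i$ lies in $I_0$. The part then covers the interior of one of the two components of $I\setminus I_0$, and so $d_i\ge0.02$. By \eqref{eq:chi} and $d_i\sigma_{ij}^2\le\eps^2/d_i$, we get $\sum_j\mathcal I_j(v)\le C\eps^2$. The UIs of a round are disjoint, so at most two such splits per round contribute. Their total contribution is at most $2C\eps^2/(1-q)$.

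\emph{The remaining splits.} Write $\Delta=\Delta(\pi)$. By \eqref{eq:fine}, it suffices to show that
\[
M^2\sum_{t\ge1}q^tA_t\le C\log M\,\big(1+\Delta/c_B(M)\big).
\]
We divide the rounds into three ranges.

If $q^t\ge1/M$, then $(q/\gamma)^t=(q^t)^{1-1/\kappa}\le M^{1/\kappa-1}$. By \eqref{eq:A} and \eqref{eq:cbounds}, these rounds together contribute at most $C_0M^{1+1/\kappa}\Delta\le C_0\Delta/c_B(M)$.

The rounds with $q^t<1/M^2$ together contribute at most $1/(1-q)$, since $A_t\le1$.

There are $O(\log M)$ other rounds. For each of them, let
\[
z=\frac1{Mq^t}\in(1,M],\qquad k=\lceil z\rceil\le M,\qquad s=t_B(k)\ge1 .
\]
Then $n_B(s)\le2n_B(s-1)<2k\le4z$ and $\gamma^{-t}=(zM)^{1/\kappa}$. By Lemma~\ref{lem:count},
\[
M^2q^tA_t=\frac Mz\,A_t\le12+C_0\Delta\,M^{1+1/\kappa}z^{1/\kappa-1}\gamma^{t_B(k)}\le12+\frac{C_0\Delta}{c_B(M)} .
\]
The last step uses $z\le k$, $\kappa\le1$ and the definition \eqref{eq:c}. Adding the three ranges proves the lemma.
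\end{proof}

\subsubsection{Completing the proof}
Fix an algorithm. Let $\PP_j$ be the law of its transcript under $F_j$, and let $\E_j$ denote expectation under $F_j$. The transcript consists of the random seed and all actions, answers and departures. It has finitely many steps almost surely.

Fix the seed, and the thresholds and lifetimes of all users other than $n$. While user $n$ is present, the actions given to that user are then a function of that user's past answers, however the users are interleaved. This defines a random policy $\pi_n$ that is independent of $(\theta_n,T_n)$. Therefore
\begin{equation}\label{eq:decomp}
R(N,F_j)=\sum_{n=1}^N\E_j\big[V^*(F_j)-V(\pi_n,F_j)\big],\qquad 0\le j\le M.
\end{equation}

Given the transcript so far, $\theta_n$ has law $F_j$ conditioned on its current UI. The conditional laws of actions and departures do not depend on $j$. Under $F_0$ and given $\pi_n$, user $n$ answers at the split $v$ with probability $q^{t_v}(u_v-\ell_v)$. The chain rule for the divergence thus gives
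\[
\mathrm{KL}(\PP_0\|\PP_j)=\sum_{n=1}^N\E_0\sum_{\text{splits }v\text{ of }\pi_n}q^{t_v}\,\mathcal I_j(v).
\]
By Lemma~\ref{lem:info} and \eqref{eq:decomp},
\begin{equation}\label{eq:KL}
\frac1M\sum_{j=1}^M\mathrm{KL}(\PP_0\|\PP_j)\le\frac{C_1\eps^2\log M}{M}\Big(N+\frac{R(N,F_0)}{c_B(M)}\Big).
\end{equation}

If $R(N,F_0)\ge Nc_B(M)$, then $R(N,F_0)\ge\sqrt{NM}$ by the definition of $M_B(N)$, and we are done. Otherwise \eqref{eq:KL} is at most $2C_1c_1^2$. We choose $c_1$ so that this is at most $1/8$.

Let $N_j$ be the number of users whose first action lies in $Q_j$. Then $\sum_jN_j\le N$. By the inequalities of Pinsker and Jensen,
\[
\frac1M\sum_{j=1}^M\E_jN_j\le\frac NM+N\sqrt{\frac1{2M}\sum_{j=1}^M\mathrm{KL}(\PP_0\|\PP_j)}\le\frac N2 .
\]
So $\E_jN_j\le N/2$ for some $j$. For this $j$, Lemma~\ref{lem:miss} and \eqref{eq:decomp} give
\[
R(N,F_j)\ge\frac{(1-\gamma)\eps N}{2}=\frac{(1-\gamma)c_1}{2}\sqrt{\frac{NM}{\log N}} .
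\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:rates}}\label{app:rates}
Apply Theorem~\ref{thm:upper} with $M=M_B(N)+1$, for which $Nc_B(M)<\sqrt{NM}$. Together with Theorem~\ref{thm:lower}, this proves the first statement.

If $c_B(M)=\Theta(M^{-\xi})$ for $M\le N$, then $M_B(N)=\Theta(N^{1/(2\xi+1)})$, and so $\alpha=(\xi+1)/(2\xi+1)$. It remains to find $\xi$ from
\[
c_B(M)=M^{-1-1/\kappa}\min_{1\le k\le M}k^{1-1/\kappa}\gamma^{-t_B(k)} .
\]

(a) If $\kappa=1$, the minimum equals $1$, so $\xi=2$.

(b) With $t=t_B(k)$ we have $k\le(t+1)^B$. The minimum therefore lies between $\inf_{t\ge0}\gamma^{-t}(t+1)^{-B(1/\kappa-1)}>0$ and $1$. Hence $\xi=1+1/\kappa$.

(c) Here $t_B(k)=\lceil\log_2k\rceil$ for $k\le N$, so $\gamma^{-t_B(k)}=\Theta(k^{\nu/\kappa})$. The expression being minimized is $\Theta(k^{(\kappa+\nu-1)/\kappa})$. If $\kappa+\nu\ge1$, the minimum is of constant order and $\xi=1+1/\kappa$. Otherwise its order is attained at $k=M$, and $\xi=(2-\nu)/\kappa>1+1/\kappa$. \qed

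\begin{thebibliography}{99}
\bibitem{auer} P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1), 2002.
\bibitem{bartok} G. Bart\'ok, D. Foster, D. P\'al, A. Rakhlin and C. Szepesv\'ari. Partial monitoring: classification, regret bounds, and algorithms. \emph{Mathematics of Operations Research}, 39(4), 2014.
\bibitem{benporat} O. Ben-Porat, L. Cohen, L. Leqi, Z. C. Lipton and Y. Mansour. Modeling attrition in recommender systems with departing bandits. arXiv:2203.13423, 2022.
\bibitem{boardman} M. Boardman. The egg-drop numbers. \emph{Mathematics Magazine}, 77(5), 2004.
\bibitem{dai} Y. Dai, T. Lin and A. Slivkins. The power of two choices in dynamic pricing: as good as full feedback, instance-wise. arXiv:2611.10345, 2026.
\bibitem{evendar} E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{Journal of Machine Learning Research}, 7, 2006.
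\bibitem{kl} R. Kleinberg and T. Leighton. The value of knowing a demand curve: bounds on regret for online posted-price auctions. In \emph{FOCS}, 2003.
\bibitem{lattimore} T. Lattimore. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. In \emph{COLT}, 2022.
\bibitem{leme} R. Paes Leme, B. Sivan, Y. Teng and P. Worah. Pricing query complexity of revenue maximization. In \emph{SODA}, 2023. arXiv:2111.03158.
\bibitem{puterman} M. L. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem{rangi} A. Rangi, M. Franceschetti and L. Tran-Thanh. Sequential choice bandits with feedback for personalizing users' experience. arXiv:2101.01572, 2021.
\bibitem{schmit} S. Schmit and R. Johari. Learning with abandonment. In \emph{ICML}, 2018. arXiv:1802.08718.
\bibitem{yang} Z. Yang, X. Liu and L. Ying. Exploration, exploitation, and engagement in multi-armed bandits with abandonment. arXiv:2205.13566, 2022.
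\end{thebibliography}

\end{document}
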